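# Worst-Case Conservatism of Quadratic $\mathcal H_\infty$ Performance Analysis for Almost Periodic Piecewise Linear Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—An almost periodic piecewise linear system (APPLS) visits its modes in a fixed cyclic order, and each switch occurs somewhere in a known time window. The $\mathcal H_\infty$ performance of such systems can be certified with quadratic Lyapunov functions, but the accuracy of these certificates has not been quantified. This study considers APPLSs with $n$ states, $S\ge2$ modes, and no modeling uncertainty, whose stability is certified by the existing matrix inequalities with a contraction of $e^{-\epsilon}$ per period. For $n\geq 8$, the best quadratic certificate that depends on the clock and the active mode overestimates the gain by a worst-case factor of $\exp\Theta\big(nS+n\ln(1+1/\epsilon)\big)$. The loss is therefore bounded independently of the system matrices, but it is exponential however fast the system decays. Certificates that depend on the clock alone have unbounded loss with one state and three modes. Finally, for each fixed $\eta\in(0,1)$, approximating the gain within a factor of $2^{n^{1-\eta}}$ is NP-hard, even with two contractive modes and one uncertain switch per period.

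## I. INTRODUCTION

Periodic piecewise linear systems describe processes that repeat a fixed sequence of linear dynamics [1]. When the switching instants are known only up to a tolerance, the appropriate model is an almost periodic piecewise linear system (APPLS) [2]. One example is roll-to-roll (R2R) transfer of patterned materials, in which register error displaces the boundaries between sections of the web.

Martin, Kim, Velasquez, Li, and Chen [3] derived linear matrix inequalities (LMIs) that bound a weighted $\mathcal H_\infty$ gain of an APPLS. Their Lyapunov matrix is a piecewise constant function of the clock, and they suggest time-varying matrices as an extension. Their controller is tuned against the certified bound, so the distance between this bound and the true gain matters for design.

Much is known about the corresponding stability question. For discrete-time switched systems, quadratic functions estimate the growth per step within a factor of $\sqrt n$ [4], [5], although no fixed number of quadratic pieces is exact [6]. For performance, path-dependent LMIs become exact as their memory grows [7]. Philippe *et al.* [8] give asymptotically tight gain bounds and a converse theorem for quadratic storage functions. Ninite *et al.* [9] compute accuracy factors for worst-case quadratic costs, one instance at a time. The standard tool for a priori estimates, John's ellipsoid, inflates the dynamics by $\sqrt n$ at every step. It therefore compares a certificate with a rescaled system, which may be unstable. No matching bounds on the ratio of the certified gain to the true gain of the same system appear to be available.

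This study determines that ratio for APPLSs without modeling uncertainty, up to a constant factor in the exponent. Refining the clock dependence in [3] gives no accuracy guarantee. Adding dependence on the active mode gives a guarantee under the stability hypothesis of [3] itself, and an explicit family of systems shows that the order of its exponent is optimal. A hardness result then shows that no polynomial-time method can avoid a nearly exponential loss unless P = NP. Unlike the classical hardness results [10], [11], it concerns systems whose stability is evident.

**Notation:** The Euclidean norm is $|\cdot|$, and $|x|_P^2=x^TPx$. Both the $\mathcal L_2$ norm and induced norms are written $\|\cdot\|$. Also, $sym(M)=M+M^T$, $\otimes$ is the Kronecker product, and $\mathbf 1$ is the all-ones vector. Auxiliary symbols are local to each proof.

## II. PROBLEM FORMULATION

### A. The APPLS modeling structure

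For $t\in[\tau_{k-1},\tau_k)$, $k=1,2,\ldots$, the system is

$$\dot x=A_kx+B_kw,\qquad z=C_kx,\qquad x\in\mathbb R^n. \tag{1}$$

Here $\tau_0=0$, and each $\tau_k$ is an arbitrary point of the window $[\underline t_k,\overline t_k]$. The windows satisfy $\overline t_0=0$ and $\overline t_{k-1}\le\underline t_k\le\overline t_k$. Increasing $k$ by $S\ge2$ repeats the mode and shifts the window by the period $T$. The matrices may also be piecewise constant $T$-periodic functions of time, so the closed loops of [3] are included. The norm-bounded modeling uncertainty of [3] is set to zero throughout.

For $\beta\ge0$, let $\gamma_\beta$ be the least $\gamma$ such that

$$\int_0^\infty e^{-\beta t}|z|^2dt\le\gamma^2\int_0^\infty|w|^2dt \tag{2}$$

for $x(0)=0$, all $w\in\mathcal L_2$, and all switching times. Thus $\gamma_0$ is the ordinary gain, and $\gamma_\beta\le\gamma_0$ is the weighted gain studied in [3].

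**Definition 1:** The system has *margin* $\epsilon>0$ if the following objects exist. A matrix $P(t)>0$ and a rate $\lambda(t)$ are $T$-periodic, and they are constant on each window and on each segment between windows. They satisfy $sym(PA_k)+\lambda P\le0$ for every mode that can be active there. At each boundary, $P(t^+)\le\mu P(t^-)$ for some $\mu\ge1$, and over one period

$$\int_0^T\lambda(t)\,dt-\sum\ln\mu\ge2\epsilon .$$

These are the stability conditions [3, Eqs. (5), (6), (8)], with $\epsilon=\lambda^*T$.

### B. Quadratic certificates

**Definition 2:** A *quadratic certificate of level* $\gamma$ consists of matrices $P_k(t)\ge0$, $t\in[\underline t_{k-1},\overline t_k]$, with $P_{k+S}(t+T)=P_k(t)$ and two further properties. Every solution of mode $k$ on a subinterval $[s,t]$ satisfies

$$|x(t)|^2_{P_k(t)}-|x(s)|^2_{P_k(s)}\le\int_s^t\big(\gamma^2|w|^2-|z|^2\big), \tag{3}$$

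and

$$P_{k+1}(t)\le P_k(t),\qquad t\in[\underline t_k,\overline t_k]. \tag{4}$$

The certificate is *clock-only* if all the $P_k$ are restrictions of one function. The infimal levels of quadratic and clock-only certificates are $\gamma_Q$ and $\gamma_C$, respectively.

For differentiable $P_k$, Eq. (3) is the bounded-real differential LMI. Similar conditions are standard in dwell-time analysis [12]. No regularity or parameterization is imposed here. Summing Eqs. (3) and (4) along a trajectory gives $\gamma_0\le\gamma_Q\le\gamma_C$.

The quantity to be determined is $\Gamma(n,S,\epsilon)$, the least constant such that

$$\gamma_Q\le\Gamma(n,S,\epsilon)\,\gamma_0$$

for every system (1) with $n$ states, $S$ modes, and margin $\epsilon$.

## III. LIMITS OF PERFORMANCE ANALYSIS

### A. Clock-only certificates

Theorem 1 of [3] bounds a weighted gain by $\sqrt b\,\gamma$, where

$$b=\frac{\lambda_{max}}{2\lambda^*}e^{(2\lambda^*+\lambda_{max}-2\lambda_{min})T}$$

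and $\lambda_{min},\lambda_{max}$ are the extreme values of $\lambda(t)$. The following elementary result places that bound in the present framework.

**Proposition 1:** (a) If the hypotheses of [3, Theorem 1] hold and $\lambda_{min}\le2\lambda^*$, then $\gamma_C\le\sqrt b\,\gamma$.

(b) For every $a>0$, there is a system with $n=1$, $S=3$, and margin $6a$ for which $\gamma_C/\gamma_0\ge(e^a-1)/2$.

**Proof:** See Appendix.

**Remark 1:** The condition $\lambda_{min}\le2\lambda^*$ is used implicitly in [3, Eqs. (33), (34)]. It cannot be dropped: for a time-invariant system with all rates equal to $4\lambda^*$, $b\to0$ as the nominal period grows. Under this condition, part (a) also shows that the exponential weight in [3] can be removed at no cost.

### B. Mode-dependent certificates

Theorems 1 and 2 bound the conservatism that remains when the certificate may depend on the active mode.

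**Theorem 1:** For all $n\ge1$, $S\ge2$, and $\epsilon>0$,

$$\Gamma(n,S,\epsilon)\le2^{12nS}\max\{1,1/\epsilon\}^{\,n+1}. \tag{5}$$

**Theorem 2:** For all $n\ge8$, $S\ge2$, and $\epsilon>0$,

$$\Gamma(n,S,\epsilon)\ge\left(1+\frac{(\sqrt5-1)^{\lfloor S/2\rfloor}-1}{1-e^{-\epsilon}}\right)^{\lfloor n/8\rfloor}. \tag{6}$$

This holds even for systems with constant mode matrices, scalar $w$ and $z$, and a single constant matrix $P$ in Definition 1.

**Proof:** See Appendix. The systems used for Theorem 2 are described in Section IV.

The base in Eq. (6) is at least $(\sqrt5-1)^{\lfloor S/2\rfloor}$. It is also at least $1+0.23/\epsilon\ge(1+1/\epsilon)^{0.23}$. The two theorems therefore combine as follows.

**Corollary 1:** For $n\ge8$, $S\ge2$, and $\epsilon>0$, with absolute implied constants,

$$\ln\Gamma(n,S,\epsilon)=\Theta\big(nS+n\ln(1+1/\epsilon)\big).$$

**Remark 2:** Equation (5) does not involve the system matrices, the window lengths, or the conditioning of the stability certificate. Equation (6) remains exponential in $nS$ as $\epsilon\to\infty$. Hence no stability margin makes quadratic performance analysis uniformly accurate.

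**Remark 3:** By Proposition 1(a) and $\gamma_\beta\le\gamma_0$, Eq. (6) also bounds from below the worst-case loss of the weighted estimate in [3]. In the other direction, a controller that minimizes $\gamma_Q$ within a family of closed loops of margin $\epsilon$ is optimal in that family up to the factor (5).

### C. Arbitrary polynomial-time methods

The next result applies to every analysis method, including those that use memory or nonquadratic functions.

**Theorem 3:** Fix $\eta\in(0,1)$ and a rational $\beta\ge0$. It is NP-hard to approximate $\gamma_\beta$ within a factor of $2^{n^{1-\eta}}$ for systems (1) with rational data. This holds even when $S=2$, $w$ and $z$ are scalar, only one switch per period is uncertain, and $sym(A_1),sym(A_2)\le-2I$.

**Proof:** See Appendix.

## IV. CASE STUDY: A WORST-CASE FAMILY

### A. A rotor with uncertain dwell time

Identify $\mathbb R^4$ with $\mathbb C^2$, keeping the real inner product. Let

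$$p=(2,1)/\sqrt5,\qquad \Omega=\mathrm{diag}(2\pi\mathrm i/5,\,-8\pi\mathrm i/5),\qquad\omega=e^{2\pi\mathrm i/5}.$$

Then $e^\Omega=\omega I$, and

$$p^Te^{h\Omega}p=\tfrac45\cos\tfrac{2\pi h}5+\tfrac15\cos\tfrac{8\pi h}5 .$$

The derivative of this function is a constant multiple of $\sin(\pi h)\cos(3\pi h/5)$. Evaluating at $h=1,2,5/2,3$ gives

$$\max_{1\le h\le3}|p^Te^{h\Omega}p|=q:=\cos\frac\pi5=\frac1{\sqrt5-1}. \tag{7}$$

For $i=1,\ldots,S$, set $\Omega_i=\Omega$ if $i$ is even and $\Omega_i=-\kappa(I-pp^T)$ if $i$ is odd. For large $\kappa$, the odd modes nearly project onto the real line through $p$.

### B. A transfer chain

Let $L=\lfloor n/8\rfloor$. Define matrices $H_i$ on the coordinates $(\xi_1,\zeta_1,\ldots,\xi_L,\zeta_L)$ by

$$\begin{aligned}H_2\ \text{(copy)}:&\quad\dot\zeta_l=\xi_l-\zeta_l&&(l\le L),\\ H_1\ \text{(pour)}:&\quad\dot\zeta_l=-\zeta_l,\quad\dot\xi_{l+1}=\zeta_l&&(l<L).\end{aligned}$$

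Unlisted derivatives vanish, and $H_i=0$ for $3\le i\le S$. The system is

$$A_i=-aI+\kappa H_i\otimes I+I\otimes\Omega_i,\qquad B_1=e_{\xi_1}\otimes p,\qquad C_1=(e_{\zeta_L}\otimes p)^T, \tag{8}$$

where $e_{\xi_1},e_{\zeta_L}$ are coordinate vectors and all other $B_i,C_i$ vanish. Any remaining $n-8L$ states are decoupled and decay at rate $a$.

For a parameter $\ell\ge1$, the windows are $[\ell+2i-2,\ \ell+2i-1]$, $i=1,\ldots,S$, so $T=\ell+2S-1$. Mode 1 is always active on $[0,\ell)$. Every other mode has dwell time in $[1,3]$.

### C. Results and discussion

For large $\kappa$, Eq. (7) shows that each even mode attenuates a true trajectory by a factor of about $q$ or less. A quadratic certificate cannot detect this attenuation, because it also constrains linear combinations of trajectories with different entry times. The chain forces every signal to stay in the system for at least $L$ periods, so the undetected attenuation accumulates.

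Table I evaluates Eq. (6). These are worst-case values, and they do not measure the conservatism on the R2R testbed of [3].

**TABLE I.** LOWER BOUNDS ON $\Gamma(n,S,\epsilon)$

| $n$ | $S$ | $\epsilon=1$ | $\epsilon=0.1$ | $\epsilon=0.01$ |
|---|---|---|---|---|
| 8 | 2 | 1.37 | 3.48 | 24.7 |
| 32 | 2 | 3.55 | 146 | $3.7\times10^5$ |
| 32 | 10 | 251 | $1.8\times10^5$ | $1.3\times10^9$ |

## V. CONCLUSION

This study quantifies how far quadratic $\mathcal H_\infty$ analysis of APPLSs can be improved. Clock-only certificates have unbounded conservatism. Without modeling uncertainty, and for $n\ge8$, dependence on the active mode reduces the worst case to $\exp\Theta(nS+n\ln(1+1/\epsilon))$. A nearly exponential dependence on $n$ is unavoidable for polynomial-time methods unless P = NP.

Future work could close the gap between the constants in Eqs. (5) and (6), or bound the size of a finite LMI that achieves Eq. (5). The lower bounds apply to uncertain APPLSs, which form a larger class. No upper bound is claimed for that class.

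## APPENDIX

**Proof of Proposition 1:** (a) By [3, Eqs. (24)–(26)], there is a clock-only quadratic function $V$ with

$$\dot V\le-\lambda(t)V+\gamma^2|w|^2-|z|^2$$

in every mode that can be active at time $t$. At each boundary, $V$ grows by at most the corresponding factor $\mu$. Set

$$m(s,t)=e^{-\int_s^t\lambda}\prod_{(s,t]}\mu,\qquad g(s)=\sup_{t\ge s}m(s,t).$$

Since $m(s,s+T)\le e^{-2\lambda^*T}$, the supremum may be restricted to $t<s+T$. There,

$$m(s,t)=\frac{m(s,s+T)}{m(t,s+T)}\le e^{(\lambda_{max}-2\lambda^*)T}\le b,$$

because $\lambda_{min}\le2\lambda^*\le\lambda_{max}$. Hence $g$ is periodic and $1\le g\le b$.

For any initial time $t_0$, the function $g(t)m(t_0,t)$ is nonincreasing. Thus $gV$ has no upward jumps, and its derivative is at most $g(\gamma^2|w|^2-|z|^2)\le b\gamma^2|w|^2-|z|^2$. So $gV$ is the required certificate.

(b) Give all three windows and all three intervening segments unit length. Take $A_k=-a$ and $B_2=C_1=1$, with the other $B_k,C_k$ zero. Mode 3 always separates an input from a later output. The impulse response therefore vanishes at lags below one, and $0<\gamma_0\le e^{-a}/a$.

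A clock-only certificate also applies if mode 2 runs on the first half of the first window and mode 1 on the second half. The gain between these halves is $(1-e^{-a})/(2a)$, so $\gamma_C$ is at least this number. □

The proof of Theorem 1 uses the following lemma in place of John's ellipsoid. It allows exponential distortion, but the operator norms increase only by a constant factor.

**Lemma 1:** Let $N$ be a norm and $|\cdot|$ a Euclidean norm on $\mathbb R^m$. There is a Euclidean norm $|\cdot|_W$ with $N\le|\cdot|_W\le64^mN$ such that every linear map that is nonexpansive for both $N$ and $|\cdot|$ has $W$-norm at most 2.

**Proof:** *Basis.* Choose an orthonormal basis recursively. Given $v_1,\ldots,v_{j-1}$, let $N_j(x)$ be the $N$-distance from $x$ to their span. Let $v_j$ maximize $N_j$ among unit vectors orthogonal to that span, and set $d_j=N_j(v_j)$. Then $d_1\ge\cdots\ge d_m>0$ and $N_j\le d_j|\cdot|$.

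By the Hahn–Banach theorem, some linear functional dominated by $N_j$ equals $d_j$ at $v_j$. Its Euclidean norm is at most $d_j$, so it must be $\xi_j(x)=d_jv_j^Tx$. Hence $|\xi_j|\le N$.

Let $e_j=v_j/d_j$ be the basis dual to $(\xi_j)$. Since $N_j(e_j)=1$, there is a vector

$$\tilde e_j=e_j+\sum_{k<j}c_{kj}e_k,\qquad N(\tilde e_j)=1,\qquad|c_{kj}|=|\xi_k(\tilde e_j)|\le1 .$$

By induction $N(e_j)\le2^{j-1}$, and so $N(x)\le2^m\max_j|\xi_j(x)|$.

Let $A$ be nonexpansive for both norms. Write $\hat a_{ij}=v_i^TAv_j$ and $a_{ij}=\xi_i(Ae_j)=\hat a_{ij}d_i/d_j$. Then $|a_{ik}|\le d_i/d_k$. Also, $|\xi_i(A\tilde e_j)|\le1$ gives $|a_{ij}|\le1+\sum_{k<j}|a_{ik}|$. Therefore

$$|a_{ij}|\le2^{j-i-1}\Big(1+\sum_{k\le i}d_i/d_k\Big),\qquad j>i. \tag{9}$$

*Weights.* Put $g_c=\log_5(d_c/d_{c+1})$ for $c<m$. Consider the vectors $0\le y\le g$ such that, on every interval $I$ of consecutive indices, either $y=g$ or $\sum_Iy_c\ge|I|$. This set is compact and contains $g$. Choose $y$ in it with the least sum.

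Every index $c$ lies in an interval with $\sum_Iy\le|I|$, since otherwise $y_c$ could be decreased. A minimal cover by such intervals covers each index at most twice. Hence $\sum_cy_c\le2(m-1)$. Define

$$h_j=5^{y_1+\cdots+y_{j-1}},\qquad s_j=h_jd_j,\qquad|x|_W=2^m\Big(\sum_jh_j^2\xi_j(x)^2\Big)^{1/2}.$$

The sequence $s_j$ is nonincreasing, and $N\le|\cdot|_W\le2^m25^{m-1}\sqrt m\,N\le64^mN$.

*Operator norm.* In the coordinates $h_j\xi_j$, the map $A$ has entries

$$\frac{h_i}{h_j}a_{ij}=\frac{s_i}{s_j}\hat a_{ij}=e^{-|\ln s_i-\ln s_j|}\hat a_{ij}+E_{ij},$$

where $E_{ij}=0$ unless $i<j$ and $s_i\ne s_j$. The matrix $(e^{-|\ln s_i-\ln s_j|})$ is positive semidefinite with unit diagonal. By Schur's theorem [13], entrywise multiplication by such a matrix does not increase the spectral norm. The first term therefore has norm at most one.

If $i<j$ and $s_i\ne s_j$, then $y\ne g$ somewhere on $\{i,\ldots,j-1\}$. Thus $h_k/h_j\le5^{k-j}$ for all $k\le i$. Moreover, $d_i/d_k\le h_k/h_i$ for $k\le i$. Equation (9) now gives

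$$|E_{ij}|\le\frac{h_i}{h_j}|a_{ij}|\le2^{j-i-1}\Big(\frac{h_i}{h_j}+\sum_{k\le i}\frac{h_k}{h_j}\Big)\le\frac98\Big(\frac25\Big)^{j-i}.$$

Summing over superdiagonals gives $\|E\|\le3/4$. □

**Proof of Theorem 1:** A system with margin $\epsilon$ also has every smaller margin, so assume $\epsilon\le1$. Let $\mathcal F_k$ be the set of transition matrices from $\overline t_{k-1}$ to $\overline t_k$. Call positive definite matrices $X_0,\ldots,X_S$ a *chain* if

$$\Phi^TX_k\Phi\le X_{k-1}\qquad(\Phi\in\mathcal F_k,\ 1\le k\le S).$$

This is equivalent to $\Phi X_{k-1}^{-1}\Phi^T\le X_k^{-1}$. Chains are therefore closed under positive multiples, sums, and parallel sums $(X_k^{-1}+X_k'^{-1})^{-1}$. Sampling and rescaling the matrix in Definition 1 gives a chain $R_k$ with $R_S=e^{2\epsilon}R_0$. In particular, the system is exponentially stable and $\gamma_0<\infty$. Fix $\gamma>\gamma_0$.

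*Step 1: Norms adapted to the true gain.* Write $x_k=x(\overline t_k)$. On $[\overline t_{k-1},\overline t_k]$,

$$x_k=\Phi x_{k-1}+\mathcal Bw,\qquad z=\mathcal Cx_{k-1}+\mathcal Dw,$$

where the operators depend only on $k$ and $\tau_k$ and are uniformly bounded.

Let $O_k(x)$ be the supremum of $\|z\|$ over all free responses starting from $x$ at time $\overline t_k$. This is a seminorm. Put $N_k=O_k+\nu|\cdot|_{R_k}$ for $0\le k<S$, and $N_S=N_0$. Past and future switching times can be chosen independently. Hence, for small $\nu>0$,

$$\begin{aligned}N_k(\Phi x)&\le N_{k-1}(x),&\|\mathcal Cx\|&\le N_{k-1}(x),\\ N_k(\mathcal Bw)&\le\gamma\|w\|,&\|\mathcal D\|&\le\gamma.\end{aligned} \tag{10}$$

*Step 2: Euclidean approximation.* Apply Lemma 1 on $\mathbb R^{nS}$ to the norms $\sum_{k<S}N_k(x_k)$ and $(\sum_{k<S}|x_k|_{R_k}^2)^{1/2}$. For $\Phi\in\mathcal F_k$, consider the map that sends block $k-1$ to block $k \bmod S$ by $\Phi$ and annihilates the other blocks. It is nonexpansive for both norms. Restricting $W$ to the blocks gives matrices $W_k$, with $W_S=W_0$, such that

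$$N_k\le|\cdot|_{W_k}\le64^{nS}N_k,$$

and such that $\hat W_k=4^{-k}W_k$ is a chain.

*Step 3: Restoring contraction over a period.* The chains $R$ and $\hat W$ are now combined through parallel sums, as in the Kubo–Ando theory of operator means [14]. Let $\sigma_1,\ldots,\sigma_n$ be the eigenvalues of $R_0^{-1}W_0$, and put $\Lambda=4^Se^{2\epsilon}$. Let $[u_c,v_c]$ be the connected components of

$$E=\bigcup_{j=1}^n\Big[\frac{\epsilon\sigma_j}{2\Lambda},\ \frac{2\sigma_j}\epsilon\Big].$$

For $s>0$, define

$$f(s)=s\exp\int_E\frac{dt}{t+s}=s\prod_c\frac{s+v_c}{s+u_c}=s+\sum_c\theta_c\frac s{s+u_c}.$$

The residues

$$\theta_c=(v_c-u_c)\prod_{c'\ne c}\frac{v_{c'}-u_c}{u_{c'}-u_c}$$

are positive because the components are disjoint. Consequently,

$$X_k=\hat W_k+\sum_c\theta_c\big(R_k^{-1}+u_c\hat W_k^{-1}\big)^{-1}$$

is a chain. In a basis where $R_k=I$ and $\hat W_k$ is diagonal, $X_k=f(\hat W_k)$. Since $1\le f(s)/s\le\exp\int_Edt/t$,

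$$\hat W_k\le X_k\le(4\Lambda/\epsilon^2)^n\,\hat W_k. \tag{11}$$

For each $j$,

$$(\ln f)'(s)=\int_{(0,\infty)\setminus E}\frac{dt}{(t+s)^2}\le\frac{\epsilon\sigma_j}{2\Lambda s^2}+\frac\epsilon{2\sigma_j}.$$

Integrating over $[\sigma_j/\Lambda,\sigma_j]$ gives $f(\sigma_j)\le e^\epsilon f(\sigma_j/\Lambda)$. In a basis where $R_0=I$ and $W_0$ is diagonal, it follows that

$$X_S=e^{2\epsilon}\,\mathrm{diag}\,f(\sigma_j/\Lambda)\ge e^\epsilon X_0 .$$

Set $Y_k=4^Se^{1-\epsilon k/S}X_k$ for $k<S$, and $Y_S=Y_0$. With $\rho=e^{-\epsilon/(2S)}$, the last inequality and Eq. (11) yield

$$|\Phi x|_{Y_k}\le\rho|x|_{Y_{k-1}},\qquad N_k\le|\cdot|_{Y_k}\le DN_k, \tag{12}$$

where $D=64^{nS}\sqrt e\,2^S(2^{S+1}e/\epsilon)^n$.

*Step 4: A sampled certificate.* Equations (10) and (12), with convexity of the square, give

$$|x_k|_{Y_k}^2\le\rho|x_{k-1}|_{Y_{k-1}}^2+\frac{D^2\gamma^2}{1-\rho}\|w\|^2,\qquad\|z\|^2\le2|x_{k-1}|_{Y_{k-1}}^2+2\gamma^2\|w\|^2.$$

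Put $\Pi_k=2Y_k/(1-\rho)$, extended periodically, and $\hat\gamma=2D\gamma/(1-\rho)$. Then, for every $\tau_k$,

$$|x_k|_{\Pi_k}^2+\|z\|^2\le|x_{k-1}|_{\Pi_{k-1}}^2+\hat\gamma^2\|w\|^2. \tag{13}$$

Since $1-\rho\ge\epsilon/(4S)$ and $S\ge2$,

$$\hat\gamma/\gamma\le8\sqrt e\,S\,2^S(2e)^n128^{nS}\epsilon^{-n-1}\le2^{12nS}\epsilon^{-n-1}.$$

*Step 5: Interpolation in time.* This step uses the required supply and available storage of Willems [15]. Let $J(s,t)=\int_s^t(\hat\gamma^2|w|^2-|z|^2)$, and define

$$\begin{aligned}V_k(t,x)&=\inf\big\{|x_{k-1}|_{\Pi_{k-1}}^2+J(\overline t_{k-1},t)\big\},&&t\in[\overline t_{k-1},\overline t_k],\\ V_{k+1}(t,x)&=\sup\big\{|x_k|_{\Pi_k}^2-J(t,\overline t_k)\big\},&&t\in[\underline t_k,\overline t_k].\end{aligned}$$

The infimum is over solutions of mode $k$ ending at $x(t)=x$. The supremum is over solutions of mode $k+1$ starting there. Both sets are nonempty, and the two formulas for $V_k$ agree at $\overline t_{k-1}$.

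Equation (13) with $\tau_k=t$ gives $V_{k+1}\le V_k$ on the window. The supremum is nonnegative because $w=0$ is allowed. The infimum is nonnegative by Eq. (13), after the solution is continued in mode $k$ with $w=0$. Hence all values are finite.

Each value is an extremum of a quadratic functional under a linear constraint. It is therefore homogeneous of degree two in $x$ and obeys the parallelogram law, so $V_k(t,x)=|x|^2_{P_k(t)}$ with $P_k(t)\ge0$. Concatenating solutions gives Eq. (3). Thus $\gamma_Q\le\hat\gamma$, and letting $\gamma\downarrow\gamma_0$ proves Eq. (5). □

**Proof of Theorem 2:** Use the system (8) with $aT>\epsilon$. Put $r=e^{-aT}$ and $S'=\lfloor S/2\rfloor$.

*Step 1: Margin.* The $H_i$ are lower triangular with nonpositive diagonals. One diagonal similarity $\Delta$ makes the off-diagonal entries of all the $\kappa\Delta H_i\Delta^{-1}$ arbitrarily small. Also, $sym(\Omega_i)\le0$. Hence $P=\Delta^2\otimes I$ can be chosen with $sym(PA_i)\le-(2\epsilon/T)P$ for all $i$.

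*Step 2: The true gain.* Note that

$$A_1B_1=-aB_1,\qquad C_1A_1=-aC_1,\qquad C_1B_1=0. \tag{14}$$

The impulse response therefore vanishes within a single occurrence of mode 1. Consider an impulse at time $s$ in one occurrence, and the output at time $t$ in the $j$th later occurrence. By the Kronecker structure, the response is $e^{-a(t-s)}$ times a chain factor times a rotor factor.

In the chain, $\xi$ is nondecreasing and $0\le\zeta_l\le\xi_l$. Each pour raises $\xi_{l+1}$ by at most the value of $\xi_l$ at the start of that pour. Exactly $j-1$ pours lie between the first and the $j$th copy. By Pascal's rule, the chain factor lies in $[0,\binom{j-1}{L-1}]$.

The rotor passes through $jS'$ even modes. Assign half a time unit of each adjacent odd mode to each of them. This is also valid at the two ends, since the odd modes fix $p$. The rotor factor is then at most $q_\kappa^{jS'}$ in magnitude, where

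$$q_\kappa=\max_{1\le h\le3}\big\|e^{\Omega_1/2}e^{h\Omega}e^{\Omega_1/2}\big\|.$$

By Eq. (7), $q_\kappa\to q$ as $\kappa\to\infty$.

The occurrences of mode 1 lie in the intervals $[jT-1,jT+\ell+1]$. The rank-one kernel $e^{-a(t-s)}$ on $[0,h]^2$ has operator norm $\sinh(ah)/a$. Young's inequality for sequences therefore gives

$$\gamma_0\le\frac{\sinh(a(\ell+2))}a\sum_{j\ge L}\binom{j-1}{L-1}(rq_\kappa^{S'})^j=\frac{\sinh(a(\ell+2))}a\left(\frac{rq_\kappa^{S'}}{1-rq_\kappa^{S'}}\right)^L. \tag{15}$$

*Step 3: A virtual trajectory.* Let $\varphi=\omega+\omega^{-1}=(\sqrt5-1)/2$, so $\varphi^2+\varphi=1$. Given vectors $y_1,y_2$, put

$$y'=\varphi y_1-y_2,\qquad y''=-\varphi(y_1+y_2).$$

Expanding shows that every quadratic form $V$ satisfies

$$\varphi V(y')+V(y'')=\varphi V(y_1)+V(y_2). \tag{16}$$

The same combinations satisfy

$$\varphi\omega-\omega^2=1,\qquad-\varphi(\omega+\omega^2)=\omega^{-1}. \tag{17}$$

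Fix a certificate of level $\gamma$ and an input supported on finitely many of the intervals $[jT,jT+\ell]$. Starting from zero, follow the system, but treat each even mode $i$ as follows.

Let $x$ be the state at the start $t_0$ of the preceding window. Switching into mode $i$ at $t_0+1$ or at $t_0$ produces states $y_1$ or $y_2$, respectively, at time $t_0+2$. By Eqs. (3) and (4), neither has more storage than $x$ had. By Eq. (16), the same holds for at least one of $y'$ and $y''$. If it holds for $y'$, continue from $y'$ and leave mode $i$ immediately. Otherwise, continue from $y''$ and leave at $t_0+3$. When $S$ is odd, take the last switch of each period at the end of that period.

Storage never increases between the intervals $[jT,jT+\ell]$, and Eq. (3) holds on them. Hence the output $\tilde z$ of this virtual trajectory, restricted to those intervals, satisfies

$$\|\tilde z\|\le\gamma\|w\|. \tag{18}$$

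*Step 4: The limit $\kappa\to\infty$.* Since $H_i^2=-H_i$, for $t>0$ one has $e^{\kappa tH_i}\to I+H_i$. Also, $e^{t\Omega_1}\to pp^T$. On a finite horizon, Step 3 has only finitely many possible sequences of choices, and the trajectory converges for each of them.

The limit at the times $jT+\ell$ is the same for all choices. Indeed, suppose that the limiting state at such a time has rotor part $p$ and has $\zeta_l=0$ for $l<L$. Further pouring leaves it unchanged. In each subsequent even mode, $y_1$ and $y_2$ then have the same chain part, and their rotor parts are $\omega p$ and $\omega^2p$. By Eq. (17), either choice leaves that mode with rotor part exactly $p$. The unforced evolution over one period thus preserves the stated form, and it acts by

$$\xi_l\mapsto r(\xi_l+\xi_{l-1}),\qquad\zeta_L\mapsto r\xi_L,\qquad\xi_0:=0 .$$

By Eq. (14), the input affects only $\xi_1$ during its own interval. The limiting map from $w$ to $\tilde z$ therefore has kernel $\binom{j-1}{L-1}e^{-a(t-s)}$ between intervals that are $j\ge1$ periods apart. This map is the tensor product of a rank-one operator and a Toeplitz operator with nonnegative coefficients. The norm of the latter is the sum of its coefficients. Passing to the limit in Eq. (18) on each finite horizon gives

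$$\liminf_{\kappa\to\infty}\gamma_Q\ge\frac{\sinh(a\ell)}a\Big(\frac r{1-r}\Big)^L .$$

Together with Eq. (15), this yields

$$\Gamma(n,S,\epsilon)\ge\frac{\sinh(a\ell)}{\sinh(a(\ell+2))}\left(1+\frac{q^{-S'}-1}{1-r}\right)^L.$$

Let $\ell\to\infty$ with $aT$ fixed, so that the first factor tends to one. Then let $aT\downarrow\epsilon$ to obtain Eq. (6). □

**Proof of Theorem 3:** Computing the maximum cut $c^*$ of an unweighted graph with $\nu$ vertices and $m\geq1$ edges is NP-hard [16]. The reduction encodes assignments as matrix products, in the spirit of [10], and amplifies the gap by repetition.

For a vertex $v$, let $D_v(s)$ be the diagonal matrix indexed by the $2m$ oriented edges. Its entry is $s$ if $v$ is the tail, $1-s$ if $v$ is the head, and $1$ otherwise. The function $\mathbf 1^TD_\nu(s_\nu)\cdots D_1(s_1)\mathbf 1$ is nonnegative and multi-affine on $[0,1]^\nu$. It equals the cut size at each corner, so its maximum is $c^*$.

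Set $K=(m^3\nu)^{\lceil1/\eta\rceil}$, $L=\nu K$, and $\delta=1/(\nu m^2)$. Form a list $M_1,\ldots,M_L$ from $K$ copies of $D_1,\ldots,D_\nu$, replacing $D_1$ by $D_1\mathbf 1\mathbf 1^T$ in all copies but the first. Then $\mathbf 1^TM_L(s_L)\cdots M_1(s_1)\mathbf 1$ is nonnegative on $[0,1]^L$, with maximum $(c^*)^K$. Write $M_l(s)=M_l^0+sM_l^1$.

Take $T=3$, with windows $[1,1+\delta]$ and $\{3\}$. The state consists of $u_l,v_l,y_l\in\mathbb R^{2m}$ for $l\le L$, together with $u_{L+1}$. Thus $n=2m(3L+1)$. Define $G_1$ and $G_2$ by

$$G_1:\ \ \dot v_l=u_l,\quad\dot y_l=\Big(M_l^0-\frac{M_l^1}\delta\Big)u_l+\frac{2M_l^1}\delta v_l;\qquad\quad G_2:\ \ \dot u_{l+1}=\tfrac12y_l,$$

with unlisted derivatives zero. Choose a polynomially bounded integer $\alpha\ge\|G_1\|,\|G_2\|$, and put

$$a=\alpha(L+1)+m,\qquad A_i=G_i-aI.$$

Then $sym(A_i)\le-2I$. The input adds $\mathbf 1w$ to $\dot u_1$ in mode 2 only. The output is $\mathbf 1^Tu_{L+1}$ in mode 1 only. All data have polynomial size.

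Let $\Psi(\tau)=e^{(3-\tau)G_2}e^{\tau G_1}$. Since $G_2B_2=0$ and $C_1G_1=0$, the impulse response across $j$ complete periods is $e^{-a(t-s)}C_1\Psi_j\cdots\Psi_1B_2$. Let $h_j$ be the maximum of $|C_1\Psi_j\cdots\Psi_1B_2|$ over the switching times.

Each $\Psi$ advances the highest occupied block by at most one, so $h_j=0$ for $j<L$. On first arrival in block $l$, only $u_l$ can be nonzero in that block. The next period gives

$$u_{l+1}=\frac{\tau(3-\tau)}2\,M_l\Big(\frac{\tau-1}\delta\Big)u_l,\qquad1\le\frac{\tau(3-\tau)}2\le1+\delta .$$

Hence $(c^*)^K\le h_L\le(1+\delta)^L(c^*)^K$. Moreover, $h_j\le2me^{3\alpha j}$, so

$$\sum_{j>L}e^{-3a(j-L)}h_j\le4me^{-3m}\le1 .$$

Young's inequality gives $\gamma_0\le\sum_je^{-3aj}h_j/(2a)$, and the output vanishes before time $3L+3$. For a lower bound, apply $w(s)=e^{as}$ on $[2,3]$ and measure the output on $[3L+3,3L+4]$. With $Z=e^{-3aL-3\beta(L+1)/2}/(2a)$, these estimates yield

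$$\tfrac12e^{-\beta/2}(c^*)^K\le\gamma_\beta/Z\le2(1+\delta)^L(c^*)^K .$$

Suppose that $\hat\gamma$ approximates $\gamma_\beta$ within a factor of $2^{n^{1-\eta}}$. Since $n^{1-\eta}/K\le8m\nu K^{-\eta}\le8/m^2$ and $\nu\delta=1/m^2$,

$$(\hat\gamma/Z)^{1/K}=c^*\big(1+O(m^{-2})\big).$$

As $c^*\le m$, rounding recovers $c^*$ in polynomial time for all sufficiently large $m$. □
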